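\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.65in,textheight=8in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\epsilon}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\bK{\mathbf{K}}
\def\bN{\mathbf{N}}
\def\one{\mathbf{1}}
\def\tu{\tilde{u}}
\title{On the $K$-Convexity of Average-Cost Relative Value Functions
and its Limits in Multiproduct Inventory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{For one product with a setup cost $K,$ the average-cost optimality equation has a $K$-convex solution, which yields an optimal $(s,S)$ policy. This paper examines how far these facts extend to $d$ products with backorders, separable convex holding/backordering costs, and i.i.d.\ nonnegative demand vectors. For a single joint setup cost $K,$ the relative value function is $K$-convex, in the sense of Gallego and Sethi, on the orthant below each optimal order-up-to point $S.$ The constant does not depend on $d,$ and an optimal policy is of $(s,S)$ type on every ray going down from $S.$ Lower bounds show that this extension is fragile. If every product has an additional, arbitrarily small, positive setup cost, or if $S$ is only $\e$-optimal, then no constant smaller than $dK$ is valid for all problems. Among positive nondecreasing submodular setup costs, the extension holds for all problems and all $S$ if and only if the products split into families, each with its own joint setup cost and no other. Two-product examples show that without separability the constant cannot be bounded in terms of $K,$ and that even for linear costs the optimal decision may change arbitrarily many times along a line parallel to an axis.}
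\end{abstract}

\section{Introduction}
\label{sec:intro}

For periodic-review inventory control with a setup cost $K,$ the classic route to $(s,S)$ policies is the $K$-convexity introduced by Scarf~\cite{Scarf}. Feinberg and Liang~\cite[Theorem 3.2]{FL} gave an equicontinuity condition under which a Markov Decision Process (MDP) satisfies the average-cost optimality equation (ACOE). They verified it for one product with general demand, proved that the average-cost relative value function is $K$-convex, and obtained an optimal $(s,S)$ policy from the ACOE \cite[Theorem 4.5]{FL}. The equicontinuity condition was later weakened by Feinberg et al.~\cite{FKL}, and quasiconvex costs for one product were treated by Feinberg and Liang~\cite{FLq}. This paper asks which conclusions of \cite[Theorem 4.5]{FL} remain true for several products. It proves an extension and gives lower bounds and examples that mark where the extension ends.

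For several products sharing one setup cost, Johnson~\cite{Johnson} and Kalin~\cite{Kalin} studied the optimality of $(\sigma,S)$ policies. Such a policy orders up to a point $S$ from a part of the orthant $\{x\le S\}$ and does not order from the rest of this orthant. Liu and Esogbue~\cite{LE} and Gallego and Sethi~\cite{GS} carried the notion of $K$-convexity over to $\R^d$ and related it to these policies. The definition in \cite{GS} covers both joint and product-specific setup costs, and it is applied there to a deterministic two-product problem. Perera and Sethi~\cite{PS} survey this literature, and submodular setup costs are discussed by Federgruen and Zheng~\cite{FZ}. We are not aware of earlier work that determines for which setup costs the value functions of the stochastic infinite-horizon problem are $K$-convex below $S.$

Scarf's induction does not answer this question. In two dimensions, one step of dynamic programming can turn a convex function into a function that is not $K$-convex even on $\{x\le S\};$ see Section~\ref{sec:joint}. Our proof works directly with the ACOE. Its main step is an inequality for optimal stopping, which follows from the subadditivity of the expected optimal stopping time as a function of the initial running reward.

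Section~\ref{sec:model} defines the model and states the results of \cite{FKZ,FL} that are used later. Section~\ref{sec:acoe} verifies the conditions of \cite[Theorem 3.2]{FL} for $d$ products. Section~\ref{sec:joint} proves that, for separable convex costs and a joint setup cost $K,$ the relative value function is $K$-convex below every optimal order-up-to point, whatever $d$ is. Section~\ref{sec:lower} contains the lower bounds. They show that the constant jumps from $K$ to at least $dK$ if this point is only nearly optimal, or if a positive setup cost of any size is added for each product. They also lead to a description of all positive nondecreasing submodular setup costs for which the extension holds. Section~\ref{sec:examples} shows by examples that separability cannot be dropped, and that the $(s,S)$ structure on rays from $S$ does not carry over to lines parallel to the axes.

\section{Model definition}
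\label{sec:model}

Let $I=\{1,\ldots,d\}$ be the set of products. We write $e_i$ for the $i$th unit vector, $\one_A:=\sum_{i\in A}e_i,$ and $\one:=\one_I.$ Inequalities and maxima $x\vee y$ of vectors are understood coordinatewise. A set $O_z:=\{x\in\R^d: x\le z\}$ is called a lower orthant.

The state $x\in\X=\R^d$ is the vector of inventory levels, and the action $a\in\A=[0,\infty)^d$ is the vector of ordered amounts. Orders arrive at once and shortages are backordered, so the next state is $x+a-D,$ where $D$ is the demand. The problem has the following data.
\begin{enumerate}
\item $\bK(A)$ is the setup cost of ordering the products in $A\subseteq I.$ The function $\bK$ is nondecreasing and subadditive, $\bK(\emptyset)=0,$ and $k_i:=\bK(\{i\})>0$ for all $i.$ For $a\in\A$ we put $\bK(a):=\bK(\{i: a_i>0\}).$
\item $\bar c\in(0,\infty)^d$ is the vector of unit ordering costs.
\item $h:\X\to[0,\infty)$ is a convex holding/backordering cost. It is coercive, that is, $h(x)\to\infty$ as $|x|\to\infty.$
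\item $D(1),D(2),\ldots$ are independent copies of a random vector $D\ge0,$ whose coordinates may be dependent. We assume that $\PR(D_i>0)>0$ for all $i$ and that $g(y):=\E[h(y-D)]<\infty$ for all $y.$
\end{enumerate}
The one-step cost is $c(x,a)=\bK(a)+\bar c\cdot a+g(x+a).$ The function $h$ is called \emph{separable} if $h(x)=\sum_i h_i(x_i),$ and the costs are called \emph{linear} if, in addition, each $h_i(t)$ is a positive combination of $t^+$ and $t^-.$ We speak of a \emph{joint setup cost} $K$ if $\bK(A)=K$ for all $A\ne\emptyset.$

Since $h$ grows at least linearly, $\E|D|<\infty.$ Let $Z(t):=D(1)+\dots+D(t),$ with $Z(0)=0.$ The renewal functions $\bN_i(r):=\sum_{t\ge0}\PR(Z_i(t)\le r)$ are finite; see Resnick~\cite[Theorem 3.3.1]{Res}.

For a real-valued function $f$ and $x\le y,$ define
\[
\Lambda(f;x,y):=\sup_{0<\lambda<1}\frac{f((1-\lambda)x+\lambda y)-(1-\lambda)f(x)-\lambda f(y)}{\lambda}.
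\]
This quantity does not change if an affine function is added to $f.$

\begin{definition}[cf.\ Gallego and Sethi~\cite{GS}]
A function $f$ is called $\bK$-convex on a convex set $O\subseteq\X$ if $\Lambda(f;x,y)\le\bK(y-x)$ for all $x,y\in O$ with $x\le y.$ For a joint setup cost $K,$ such a function is called $K$-convex on $O.$
\end{definition}

For $d=1$ this is Scarf's definition. Let $v_\a(x)$ be the minimal expected total cost with the discount factor $\a\in[0,1),$ and let $w(x)$ be the minimal long-run expected average cost, defined with the upper limit. Set $m_\a:=\inf_x v_\a(x)$ and $u_\a:=v_\a-m_\a.$ For an MDP with a transition kernel $q,$ Feinberg et al.~\cite{FKZ} consider the following conditions.

\begin{assumption}[\textbf{W*}]
The kernel $q$ is weakly continuous, $c$ is bounded below, and the level sets of $c$ on $C\times\A$ are compact for each compact $C\subseteq\X.$
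\end{assumption}

\begin{assumption}[\textbf{B}]
$\inf_x w(x)<\infty,$ and $\sup_{\a\in[0,1)}u_\a(x)<\infty$ for all $x\in\X.$
\end{assumption}

Under Assumption (\textbf{W*}), value iterations started from zero converge to $v_\a,$ the discounted optimality equation holds, and its minimum is attained by a stationary optimal policy \cite[Theorem 2]{FKZ}. Our model satisfies this assumption. Indeed, $g$ is continuous, $a\mapsto\bK(a)$ is lower semi-continuous because $\bK$ is nondecreasing, and $c(x,a)\ge\bar c\cdot a.$

\begin{theorem}[{Feinberg and Liang~\cite[Theorem 3.2]{FL}}]\label{thm:FL}
Suppose that Assumptions (\textbf{W*}) and (\textbf{B}) hold, $\a_n\uparrow1,$ and the functions $u_{\a_n}$ are equicontinuous and have a common measurable majorant that is integrable with respect to every $q(\cdot|x,a).$ Then $w(x)$ equals a constant $w,$ a subsequence of $\{u_{\a_n}\}$ converges pointwise to a continuous function $\tu,$ and
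\[
w+\tu(x)=\min_{a\in\A}\Big[c(x,a)+\int_\X\tu(y)q(dy|x,a)\Big],\qquad x\in\X.
\]
Some stationary policy attains this minimum at all states, and every such policy is average-cost optimal.
\end{theorem}

By an \emph{average-cost relative value function} $\tu$ we mean any pointwise limit of $u_{\a_n}$ along a sequence $\a_n\uparrow1.$ All statements below apply to every such limit. As in \cite{FL}, let
\[
H(y):=\bar c\cdot y+g(y)+\E[\tu(y-D)].
\]
The minimizers of $H$ on $\X$ are called \emph{optimal order-up-to points}.

\section{Average cost optimality equation}
\label{sec:acoe}

The following condition is sufficient for the ACOE.

\begin{assumption}[\textbf{L}]
There exist positive constants $b,$ $\e_0,$ and $L_r,$ $r>0,$ such that, for all $y\in\X,$ $i\in I,$ and $\delta>0,$ the quotient $[g(y+\delta e_i)-g(y)]/\delta$ is
(i) at most $-\e_0$ if $y_i+\delta\le-b,$
(ii) at least $\e_0$ if $y_i\ge b,$ and
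(iii) at most $L_r$ in absolute value if $[y_i,y_i+\delta]\subseteq[-r,r].$
\end{assumption}

If $h$ is separable, then $g$ is a sum of coercive convex functions of one variable, and Assumption (\textbf{L}) holds. The extra generality is needed only in Example~\ref{ex:nonsep}. For $\a\in[0,1)$ define
\[
g_\a(y):=g(y)+(1-\a)\bar c\cdot y,\qquad
V_\a(x):=v_\a(x)+\bar c\cdot x-\frac{\a}{1-\a}\,\bar c\cdot\E[D].
\]
The discounted optimality equation takes the form
\begin{equation}\label{eq:OE}
V_\a(x)=\min_{y\ge x}\,[\bK(y-x)+G_\a(y)],\qquad G_\a(y):=g_\a(y)+\a\E[V_\a(y-D)].
\end{equation}

\begin{theorem}\label{thm:acoe}
Under Assumption (\textbf{L}) there exists $\a_0\in(0,1)$ with the following properties.
\begin{enumerate}[(i)]
\item The functions $V_\a-V_\a(0),$ $\a\in[\a_0,1),$ are uniformly bounded below on $\X.$ On every lower orthant they are uniformly bounded and uniformly Lipschitz continuous.
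\item The conditions of Theorem~\ref{thm:FL} hold for every sequence $\a_n\uparrow1$ in $[\a_0,1).$ Thus average-cost relative value functions exist, and each of them satisfies
\begin{equation}\label{eq:ACOE}
w+\tu(x)=\min_{y\ge x}\,[\bK(y-x)+H(y)]-\bar c\cdot x,\qquad x\in\X.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof compares trajectories, in the spirit of Veinott~\cite{Veinott}. A nonrandomized policy with the initial state $x$ is described by its \emph{plan}, the sequence of post-order levels $Y(t)=x+a(0)+\dots+a(t)-Z(t),$ where $a(t)\ge0$ is a function of $D(1),\ldots,D(t).$ The plan $Y(t)\equiv x$ shows that $v_\a(x)$ and $w(x)$ are finite. Since $\sum_t\a^ta(t)=(1-\a)\sum_t\a^t(Y(t)-x+Z(t)),$
\[
V_\a(x)=\min_Y\,\E\sum_{t\ge0}\a^t[\bK(a(t))+g_\a(Y(t))].
\]
We use optimal plans generated by minimizers in \eqref{eq:OE}. Choose $\a_0$ so that $(1-\a_0)\bar c_i\le\e_0/2$ for all $i.$ After $\e_0$ and $L_r$ are adjusted, all the functions $g_\a,$ $\a\in[\a_0,1),$ satisfy the inequalities of Assumption (\textbf{L}) with the same constants. In particular, they are coercive. Let $b':=b+\max_ik_i/\e_0,$ $r\ge b'+1,$ and $y=x+\delta e_i$ with $\delta>0.$

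\emph{Step 1.} Take an optimal plan $Y$ from $x$ and replace its $i$th coordinate with $\max\{Y_i(t),y_i-Z_i(t)\}.$ This is the plan from $y$ that cancels the first $\delta$ ordered units of product $i,$ so its setup costs are not larger. Whenever the two plans differ, the new level of product $i$ equals $y_i-Z_i(t)$ and exceeds the old one by at most $\delta.$ Therefore,
\begin{align}
V_\a(y)-V_\a(x)&\le0&&\text{if }y_i\le-b,\label{eq:s1}\\
V_\a(y)-V_\a(x)&\le\delta L_r\bN_i(r+b)&&\text{if }y_i\le r\text{ and }\delta\le1.\label{eq:s2}
\end{align}

\emph{Step 2.} By \eqref{eq:s1}, $G_\a(y)\le G_\a(x)-\e_0\delta$ if $y_i\le-b.$ Adding product $i$ to an order increases the setup cost by at most $k_i.$ Hence all coordinates of every minimizer in \eqref{eq:OE} are at least $-b'.$ Now take an optimal plan $Y$ from $y,$ and use the same orders from $x,$ except that the first order of product $i$ is increased by $\delta.$ The setup costs are unchanged, and the plans differ at time $t$ only if $y_i-Z_i(t)=Y_i(t)\ge-b'.$ Therefore,
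\begin{align}
V_\a(x)-V_\a(y)&\le0&&\text{if }y_i<-b',\label{eq:s3}\\
V_\a(x)-V_\a(y)&\le\delta L_r\bN_i(r+b')&&\text{if }y_i\le r\text{ and }\delta\le1.\label{eq:s4}
\end{align}
By \eqref{eq:s2} and \eqref{eq:s4}, the functions $V_\a$ are uniformly Lipschitz continuous on $O_{r\one}.$ By \eqref{eq:s1} and \eqref{eq:s3}, they do not depend on $x_i$ when $x_i<-b'.$ This proves the second statement in (i).

\emph{Step 3.} Let $x_i=r$ and $\tau:=\min\{t: r-Z_i(t)<b\}.$ Use from $x$ the orders of an optimal plan from $y,$ and order $\delta$ additional units of product $i$ at time $\tau.$ Before time $\tau$ both levels of product $i$ are at least $b,$ and from then on the plans coincide. Thus
\[
V_\a(y)-V_\a(x)\ge\e_0\delta\sum_{t\ge0}\a^t\PR(Z_i(t)\le r-b)-k_i.
\]
Fix $r$ with $\e_0\bN_i(r-b)>\bar c_i$ for all $i,$ and increase $\a_0$ so that the right-hand side is at least $\bar c_i\delta-k_i$ for $\a\ge\a_0.$ Then lowering to $r$ all the coordinates of a state that exceed $r$ increases each of $V_\a$ and $v_\a$ by at most $\sum_ik_i.$ Hence both $V_\a-V_\a(0)$ and $v_\a-v_\a(0)$ are uniformly bounded below on $\X.$ This completes the proof of (i).

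It follows that on each lower orthant $u_\a(x)\le C-\bar c\cdot x$ for all $\a\in[\a_0,1),$ where $C$ depends on the orthant. Since $\E|D|<\infty,$ the function $\sup_nu_{\a_n}$ is an integrable majorant. For $\a<\a_0$ we have $u_\a\le v_\a\le v_{\a_0},$ so Assumption (\textbf{B}) holds. Equicontinuity follows from (i).
\end{proof}

To treat both criteria together, define
\[
V_1(x):=\tu(x)+\bar c\cdot x,\qquad G_1:=H-w,\qquad g_1:=g+\bar c\cdot\E[D]-w.
\]
Then \eqref{eq:ACOE} is equation \eqref{eq:OE} with $\a=1.$ For every $\a\in[\a_0,1],$ Theorem~\ref{thm:acoe}(i) implies that $V_\a$ is bounded on lower orthants and that $G_\a$ is continuous and coercive. In particular, $G_\a$ has a minimizer. By bounded convergence, along the sequence defining $\tu,$
\begin{equation}\label{eq:Glim}
G_{\a_n}(y)-G_{\a_n}(0)\to H(y)-H(0),\qquad y\in\X.
\end{equation}

\section{Inventory control with a joint setup cost}
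\label{sec:joint}

The following theorem extends the $K$-convexity statement of \cite[Theorem 4.5]{FL} to any number of products.

\begin{theorem}\label{thm:joint}
Let $h$ be separable, and let the setup cost be a joint setup cost $K.$ For every minimizer $S$ of $H,$ the functions $\tu$ and $H$ are $K$-convex on $O_S,$ and $\tu$ is not $K'$-convex on $O_S$ for any $K'<K.$ Similarly, for $\a\in[\a_0,1)$ and every minimizer $S$ of $G_\a,$ the functions $v_\a$ and $G_\a$ are $K$-convex on $O_S.$
\end{theorem}

For $d\ge2$ this property is not preserved by the minimization in \eqref{eq:OE}. The convex function $G(x)=2K|x_1-x_2|+K|x_1+x_2|/4$ has the minimizer $S=0,$ and on $O_S$ the minimization yields $V=\min\{G,K\}.$ Letting $\lambda\downarrow0$ gives $\Lambda(V;(-1,-1),(0,-1))\ge5K/4.$

The proof of Theorem~\ref{thm:joint} requires some facts on optimal stopping. Fix $\a\in(0,1]$ and a continuous coercive function $f$ on $\X.$ For $r\in\R$ consider the equation
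\begin{equation}\label{eq:stop}
F(x)=\max\{0,\;r-f(x)+\a\E[F(x-D)]\}.
\end{equation}
Its iterations, started from zero, increase and do not exceed $\sum_t\E[(r-f(x-Z(t)))^+].$ This sum is bounded in $x,$ because the walk $x-Z(t)$ visits a set of diameter $C$ at most $\bN_1(C)$ times on average. The limit $F_r$ of the iterations is therefore a bounded Borel solution of \eqref{eq:stop} on $\X.$

Call a stopping time $\sigma\ge0$ \emph{admissible} if there is a constant $C$ such that $|Z(t)|\le C$ for all $t<\sigma.$ In this case $\E[\sigma]\le\bN_1(C)<\infty.$ Define
\[
\sigma_r(x):=\min\{t\ge0: F_r(x-Z(t))=0\},\qquad T_r(x):=\E\sum_{t<\sigma_r(x)}\a^t.
\]
The set $\{F_r>0\}$ is bounded, since $F_r$ is bounded and $f$ is coercive. Hence $\sigma_r(x)$ is admissible. By optional stopping, for every admissible $\sigma,$
\begin{equation}\label{eq:os}
F_r(x)\ge\E\Big[\sum_{t<\sigma}\a^t\big(r-f(x-Z(t))\big)+\a^\sigma F_r(x-Z(\sigma))\Big],
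\end{equation}
with equality if $\sigma\le\sigma_r(x).$ Consequently,
\begin{equation}\label{eq:rep}
F_r(x)=\max_{\sigma\ \mathrm{admissible}}\E\sum_{t<\sigma}\a^t\big(r-f(x-Z(t))\big),
\end{equation}
and $\sigma_r(x)$ attains the maximum. The same argument applies to every bounded Borel solution of \eqref{eq:stop} on a lower orthant, so such a solution coincides there with $F_r.$

The first lemma reduces the problem to a single ordering cycle. Reductions of this kind are classic; compare Johnson~\cite{Johnson} and Zheng~\cite{Zheng}.

\begin{lemma}\label{lm:cycle}
Let Assumption (\textbf{L}) hold, and let the setup cost be a joint setup cost $K.$ Let $\a\in[\a_0,1],$ let $S$ minimize $G_\a,$ and put $f:=g_\a,$ $R:=K+G_\a(S),$ and $r:=(1-\a)R.$ Then $V_\a=R-F_r$ on $O_S,$ $F_r\le F_r(S)=K$ on $\X,$ and $f(S)\le r.$
\end{lemma}

\begin{proof}
On $O_S$ equation \eqref{eq:OE} reads $V_\a=\min\{G_\a,R\}.$ Thus $R-V_\a$ is a bounded solution of \eqref{eq:stop} on $O_S,$ and it equals $F_r$ there. In particular, $F_r(S)=K.$

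Let $x\in\X$ and $F_r(x)>0,$ so that $\sigma:=\sigma_r(x)\ge1.$ Put $R':=K+G_\a(x)\ge R.$ Since $V_\a\le G_\a$ on $\X$ and $V_\a\le R'$ on $O_x,$ optional stopping gives
\[
R'-K=G_\a(x)\le\E\Big[\sum_{t<\sigma}\a^tf(x-Z(t))+\a^\sigma R'\Big].
\]
Substituting $\a^\sigma=1-(1-\a)\sum_{t<\sigma}\a^t$ and using $(1-\a)R'\ge r,$ we obtain $F_r(x)\le K.$ Finally, \eqref{eq:stop} at $S$ implies $K\le r-f(S)+K.$
\end{proof}

The next lemma is the main step. It says that the average reward per period until optimal stopping is at least one half of the initial reward. It uses the following property of a separable convex function $f$:
\begin{equation}\label{eq:incr}
f(x-s)-f(x)\le f(z-s)-f(z)\qquad\text{for }z\le x\text{ and }s\ge0.
\end{equation}

\begin{lemma}\label{lm:half}
If $f$ is separable, convex, and coercive, then
\[
(r-f(x))\,T_r(x)\le2F_r(x),\qquad x\in\X,\ r\in\R.
\]
\end{lemma}

\begin{proof}
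We may assume that $r>f(x).$ Let $r',r''\in[f(x),r]$ satisfy $r'+r''=r+f(x).$ We claim that
\begin{equation}\label{eq:subadd}
T_r(x)\le T_{r'}(x)+T_{r''}(x).
\end{equation}
This is an analog of the subadditivity of a renewal function.

Consider a point $z\le x$ with $F_{r'}(z)=0.$ Equation \eqref{eq:stop} implies $f(z)\ge r'.$ By \eqref{eq:incr}, for all $s\ge0,$
\[
r-f(z-s)\le r-f(z)+f(x)-f(x-s)\le r''-f(x-s).
\]
In view of \eqref{eq:rep}, $F_r(z-s)\le F_{r''}(x-s)$ for all $s\ge0.$ Hence $\sigma_r(z)\le\sigma_{r''}(x)$ on every sample path, and $T_r(z)\le T_{r''}(x).$ This applies to the random point $z=x-Z(\sigma_{r'}(x)).$ The time $\sigma_r(x)$ does not exceed the first time $t\ge\sigma_{r'}(x)$ at which $F_r(x-Z(t))=0.$ The strong Markov property now gives \eqref{eq:subadd}.

By \eqref{eq:rep}, the function $r'\mapsto F_{r'}(x)$ is convex, and $T_{r'}(x)$ is its subgradient at $r'.$ Therefore,
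\[
F_r(x)\ge F_r(x)-F_{f(x)}(x)=\int_{f(x)}^rT_{r'}(x)\,dr'
=\frac12\int_{f(x)}^r[T_{r'}(x)+T_{r+f(x)-r'}(x)]\,dr',
\]
and the lemma follows from \eqref{eq:subadd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $\a\in[\a_0,1],$ take $f,$ $R,$ and $r$ from Lemma~\ref{lm:cycle}, and write $F=F_r.$ The function $f$ is separable, convex, and coercive. Let $x\le y\le S,$ $\lambda\in(0,1),$ and $z=(1-\lambda)x+\lambda y.$ The $K$-convexity of $V_\a$ on $O_S$ is equivalent to
\begin{equation}\label{eq:goal}
F(z)\ge(1-\lambda)F(x)+\lambda F(y)-\lambda K.
\end{equation}

\emph{Case 1: $F(x)=0.$} Inequality \eqref{eq:goal} holds because $0\le F\le K.$

\emph{Case 2: $F(y)=0.$} Let $\ell$ minimize $f,$ and put $\hat f(x):=f(x\vee\ell).$ By separability, $\hat f$ is convex and nondecreasing, and $f-\hat f$ is nonnegative and nonincreasing. Let $T:=T_r(x).$ Using the stopping time $\sigma_r(x)$ at a point $x'\ge x,$ we obtain from \eqref{eq:rep} and \eqref{eq:incr} that
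\begin{equation}\label{eq:shift}
F(x')\ge F(x)-[f(x')-f(x)]\,T.
\end{equation}
For $x'=x\vee\ell$ this inequality and $F\le K$ give $[f(x)-\hat f(x)]T\le K-F(x).$ Adding the inequality of Lemma~\ref{lm:half}, we have
\begin{equation}\label{eq:time}
[r-\hat f(x)]\,T\le K+F(x).
\end{equation}
In addition,
\[
f(z)-f(x)\le\hat f(z)-\hat f(x)\le\lambda[\hat f(y)-\hat f(x)]\le\lambda[r-\hat f(x)],
\]
where the first inequality holds because $f-\hat f$ is nonincreasing, the second one follows from convexity, and the last one follows from $\hat f(y)\le\hat f(S)\le f(S)\le r.$ Now \eqref{eq:shift} with $x'=z$ and \eqref{eq:time} imply $F(z)\ge F(x)-\lambda[K+F(x)],$ which is \eqref{eq:goal}.

\emph{Case 3: arbitrary $x$ and $y.$} Let $\sigma:=\min\{\sigma_r(x),\sigma_r(y)\}.$ With this stopping time, \eqref{eq:os} holds at $z,$ and it holds with equality at $x$ and $y.$ The pair $x-Z(\sigma)\le y-Z(\sigma)$ lies in $O_S$ and falls under Case 1 or Case 2. Together with the convexity of $f,$ this gives
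\[
F(z)\ge(1-\lambda)F(x)+\lambda F(y)-\lambda K\,\E[\a^\sigma],
\]
and \eqref{eq:goal} follows.

Since $O_S-D\subseteq O_S,$ the function $G_\a=g_\a+\a\E[V_\a(\cdot-D)]$ is also $K$-convex on $O_S.$ The functions $v_\a,$ $\tu,$ and $H$ differ from $V_\a,$ $V_1,$ and $G_1$ by affine functions. Finally, $V_1(S)=R-K$ and $V_1(S-t\one)=R$ for all large $t.$ Taking $\lambda=1/2$ gives $\Lambda(\tu;S-2t\one,S)\ge K.$
\end{proof}

As in \cite{GS,LE}, $K$-convexity determines the form of an optimal policy on each ray.

\begin{corollary}\label{cor:ray}
Under the conditions of Theorem~\ref{thm:joint}, let $S$ minimize $H.$ For every unit vector $e\ge0$ there is $t(e)\in(0,\infty)$ such that one average-cost optimal stationary policy has the following form: at the state $S-te$ it does not order if $0\le t\le t(e),$ and it orders up to $S$ if $t>t(e).$ At the point $s(e):=S-t(e)e$ both decisions attain the minimum in \eqref{eq:ACOE}.
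\end{corollary}

\begin{proof}
The set $C:=\{x\le S: H(x)\le K+H(S)\}$ is compact and contains a neighborhood of $S$ in $O_S.$ If $x\in C,$ then $\Lambda(H;x,S)\le K$ implies that the segment $[x,S]$ lies in $C.$ Hence $\{t\ge0: S-te\in C\}$ is an interval $[0,t(e)],$ and $H(s(e))=K+H(S)$ by continuity. The described decisions attain the minimum in \eqref{eq:ACOE} on $O_S.$ Outside $O_S,$ use the policy from Theorem~\ref{thm:FL}.
\end{proof}

\section{Lower bounds for general setup costs}
\label{sec:lower}

Call products $i$ and $j$ \emph{twins} if $\bK(\{i,j\})=k_i=k_j.$ Under a joint setup cost all products are twins. The following theorem shows that, for products that are not twins, the costs $k_i$ can add up in $\Lambda,$ however much is saved by ordering these products together.

\begin{theorem}\label{thm:lower}
Let $d\ge2,$ let $\bK$ and $\bar c$ be as in Section~\ref{sec:model}, and let $\e>0.$ Each of the following statements holds for some problem with linear costs and with $D\in\{e_1,\ldots,e_d\},$ both for $f=\tu$ and for $f=H.$
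\begin{enumerate}[(i)]
\item $H(\one)\le\min H+\e$ and $\Lambda(f;0,\one)\ge\sum_{i\in I}k_i.$
\item If $\bK(\{i,j\})>k_j$ for all $i\ne j,$ then $\one$ is the unique minimizer of $H,$ and $\Lambda(f;0,\one)\ge\sum_{i\in I}k_i-\e.$
\item If a given nonempty set $A\subseteq I$ contains no two distinct twins, then $\one$ is a minimizer of $H,$ and $\Lambda(f;0,\one_A)\ge\sum_{i\in A}k_i-\e.$
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to make holding one unit of product $i$ until it is demanded cost about $k_i,$ which is what this unit saves in setups. The levels $0$ and $1$ are then almost equally good. A small level $\delta$ saves no setup and costs about $\delta k_i,$ provided that it cannot be corrected cheaply when another product is ordered. To verify this, we divide the setup cost among the products, a device used by Atkins and Iyogun~\cite{AI}. Here the division depends on the latest demand.

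\emph{Step 1: division of the setup cost.} In cases (i) and (ii), let $A:=I$ and $Q_i:=\emptyset$ for all $i.$ In case (iii), renumber the products so that those in $A$ come first, in nondecreasing order of $k_i.$ Let $Q_i:=\{j\in I: j>i\}$ for $i\in A$ and $Q_i:=I\setminus\{i\}$ for $i\notin A.$

In cases (ii) and (iii), $\bK(\{i,j\})>k_j$ whenever $j\notin Q_i\cup\{i\}.$ Indeed, in case (iii) such $i$ and $j$ belong to $A$ and $k_j\le k_i,$ so equality would make them twins. In these two cases choose $\eta>0$ so that $d\eta\le\min_ik_i$ and $d\eta\le\bK(\{i,j\})-k_j$ for all such pairs. In case (i) let $\eta:=0.$ Put $\kappa_{ii}:=k_i,$ $\kappa_{ij}:=0$ for $j\in Q_i,$ and $\kappa_{ij}:=\eta$ otherwise. Since $\bK$ is nondecreasing, considering $j\in B$ and $j\notin B$ separately gives
\begin{equation}\label{eq:split}
\bK(B)\ge\sum_{i\in B}\kappa_{ij},\qquad B\subseteq I,\ j\in I.
\end{equation}

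\emph{Step 2: the problem.} Choose $\delta\in(0,1/4)$ so that $2\delta\sum_ik_i\le\min\{\e,\min_ik_i\}$ and, in cases (ii) and (iii), $2\delta\max_ik_i\le\eta.$ Let $\PR(D=e_i)=p_i,$ where $p_i=1/d$ in cases (i) and (ii), and $p_i$ is proportional to $\delta^i$ in case (iii). Put $p_i':=\sum_{j\in Q_i}p_j.$ Then $p_i/(p_i+p_i')\ge1-\delta$ for $i\in A.$ Let $\gamma$ equal $1+2\delta,$ $1-\delta,$ and $1$ in cases (i), (ii), and (iii), respectively, and let
\[
h_i(t):=k_i\Big[\frac{(3+\gamma)p_i}{1-p_i}\,t^++3t^-\Big].
\]

Below $\a<1$ is sufficiently close to $1.$ We subtract $g(0)$ from $g_\a,$ which changes $V_\a$ and $G_\a$ by the same constant. Then $g_\a(y)=\sum_if_i(y_i),$ where, with the index $i$ omitted and $\beta:=\gamma pk+(1-\a)\bar c_i,$
\[
f(t)\ge2k|t|\ \ (t\le0),\qquad f(t)=\beta t\ \ (0\le t\le1),\qquad f(t)\ge\beta+3pk(t-1)\ \ (t\ge1).
\]
Define $\bar p:=1-\a(1-p),$ $\theta:=\beta/(1-\a(1-p-p')),$ and
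\[
\nu:=\theta\delta\ \text{ in case (i)},\qquad
\nu:=\frac{\beta-\a pk}{\bar p+\a p}\ \text{ in case (ii)},\qquad
\nu:=0\ \text{ in case (iii)}.
\]
Let $\mu:=\min\{\nu,0\},$ $\rho:=\a p(k+\mu),$ and $\omega:=(\beta-\rho)/\bar p.$ In case (ii), $\omega=\mu=\nu<0.$ As $\a\uparrow1,$ these numbers have the following limits:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
&\theta&\mu&\omega\\ \hline
\text{(i)}&(1+2\delta)k&0&2\delta k\\
\text{(ii)}&(1-\delta)k&-\delta k/2&-\delta k/2\\
\text{(iii)}&kp/(p+p')&0&0
\end{array}
\end{equation}
In all three cases,
\begin{equation}\label{eq:cond}
\begin{gathered}
\rho+\bar p\nu\le\beta,\qquad \bar p\nu\le\beta\delta,\qquad\theta\delta\le\eta+\nu,\\
p'\mu=0,\qquad\mu\ge-\delta k,\qquad\beta\le2\a pk.
\end{gathered}
\end{equation}
The first inequality follows from $\gamma(1-\delta)\ge1$ in case (i), is an equality in case (ii), and follows from $\beta\ge pk$ in case (iii). The second and third ones are equalities in case (i), and otherwise they follow from $\nu\le0,$ \eqref{eq:table}, and $2\delta k\le\eta.$ The remaining relations follow from the definitions, \eqref{eq:table}, and $\gamma<2.$

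\emph{Step 3: an inequality for one product.} Define the bounded function
\[
W(t):=\begin{cases}\min\{k,2k|t|\},&t\le0,\\ \theta t,&0<t\le\delta,\\ \nu,&t>\delta.\end{cases}
\]
For $\kappa\ge0$ let $W^\kappa(t):=\min\{W(t),\kappa+\inf_{t'>t}W(t')\}.$ Note that $\inf W=\mu$ and that $W^k(t)=\min\{2k|t|,k+\mu\}$ for $t\le0.$ We claim that, for all $t\in\R,$
\[
\Psi(t):=f(t)+\a\big[pW^k(t-1)+p'W^0(t)+(1-p-p')W^\eta(t)\big]-\rho-W(t)\ge0.
\]
Each of the following cases uses \eqref{eq:cond}. If $t\le\delta,$ then $\a pW^k(t-1)=\rho$ and $p'W^0(t)\ge p'\mu=0.$ For $t\le0$ we have $W^\eta(t)\ge0,$ since $\eta+\mu\ge0,$ and so $\Psi(t)\ge f(t)-W(t)\ge0.$ For $0<t\le\delta$ we have $W^\eta(t)=\theta t,$ and so $\Psi(t)\ge\beta t-(1-\a(1-p-p'))\theta t=0.$

If $t>\delta,$ then $\Psi(t)=f(t)+\a pW^k(t-1)-\rho-\bar p\nu.$ Therefore,
\begin{equation}\label{eq:slack1}
\Psi(t)\ge\min\{\beta(t-\delta),\,(2\a pk-\beta)(1-t)\}\ge0,\qquad\delta<t\le1.
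\end{equation}
For $t>1,$ the value $W^k(t-1)$ is nonnegative if $t-1\le\delta,$ and it is at least $-\delta k$ otherwise. Thus $W^k(t-1)\ge-k(t-1),$ and
\begin{equation}\label{eq:slack2}
\Psi(t)\ge2pk(t-1),\qquad t>1.
\end{equation}
The claim is proved.

\emph{Step 4: bounds for $G_\a.$} Let $\bar\rho:=\sum_i\rho_i$ and $\Delta:=\inf_y[G_\a(y)-\sum_iW_i(y_i)].$ The number $\Delta$ is finite. By \eqref{eq:OE} and \eqref{eq:split}, $V_\a(x)\ge\Delta+\sum_iW_i^{\kappa_{ij}}(x_i)$ for all $x$ and $j.$ Apply this inequality at $x=y-e_j$ and average over $j$ with the weights $p_j.$ The result is
\[
G_\a(y)\ge\a\Delta+\bar\rho+\sum_i[W_i(y_i)+\Psi_i(y_i)].
\]
Since $\Psi_i\ge0,$ it follows that $\Delta\ge\bar\rho/(1-\a),$ and hence
\begin{equation}\label{eq:lowG}
G_\a(y)\ge\frac{\bar\rho}{1-\a}+\sum_i[W_i(y_i)+\Psi_i(y_i)],\qquad y\in\X.
\end{equation}

For $y\in\{0,1\}^d$ consider the policy that orders a product only when its level is $-1.$ It orders up to $1$ in case (ii) and up to $0$ in the other cases. At most one product is ordered at a time, so the cost of this policy is a sum over the products. The cost for one product from the post-order level $t\in\{0,1\}$ is $\rho/(1-\a)+\omega t,$ because the two equations that determine this cost reduce to $\rho=\a p(k+\mu)$ and $\rho+\bar p\omega=\beta.$ Therefore,
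\begin{equation}\label{eq:upG}
G_\a(y)\le\frac{\bar\rho}{1-\a}+\sum_i\omega_iy_i,\qquad y\in\{0,1\}^d.
\end{equation}
In particular, $G_\a(0)=\bar\rho/(1-\a).$

\emph{Step 5: the limit.} From now on $\theta_i,$ $\mu_i,$ and $\omega_i$ denote the limits in \eqref{eq:table}. By \eqref{eq:Glim}, \eqref{eq:lowG}, and \eqref{eq:upG}, for $B\subseteq I,$
\begin{gather}
\min H\ge H(0)+\sum_{i\in I}\mu_i,\label{eq:minH}\\
H(\delta\one_A)\ge H(0)+\delta\sum_{i\in A}\theta_i,\qquad H(\one_B)\le H(0)+\sum_{i\in B}\omega_i.\label{eq:three}
\end{gather}
Thus $H(\one)\le\min H+\e$ in case (i), and $\one$ minimizes $H$ in cases (ii) and (iii). In case (ii), suppose that $y_i\ne1$ for some $i.$ If $y_i\le\delta,$ then $W_i(y_i)\ge0>\mu_i.$ If $y_i>\delta,$ then $\Psi_i(y_i)$ is bounded away from zero as $\a\uparrow1,$ by \eqref{eq:slack1} and \eqref{eq:slack2}. In both situations \eqref{eq:lowG} gives $H(y)>H(\one).$

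Taking $\lambda=\delta$ in the definition of $\Lambda,$ we obtain from \eqref{eq:three} that
\[
\Lambda(H;0,\one_A)\ge\sum_{i\in A}(\theta_i-\omega_i).
\]
For $i\in A,$ the difference $\theta_i-\omega_i$ equals $k_i$ in case (i), and it is at least $(1-\delta)k_i$ in the other cases. This proves the bounds for $H.$

By \eqref{eq:ACOE}, the function $V:=V_1+w$ satisfies $\min\{H,\min_ik_i+\min H\}\le V\le H.$ We also have $\delta\sum_{i\in A}\theta_i-\sum_{i\in I}\mu_i\le2\delta\sum_ik_i\le\min_ik_i.$ In view of \eqref{eq:minH}, both inequalities in \eqref{eq:three}, including the one with $B=\emptyset,$ remain true with $V$ on their left-hand sides. Hence the same bounds hold for $V$ and for $\tu.$
\end{proof}

Recall that $\bK$ is submodular if $\bK(A\cup B)+\bK(A\cap B)\le\bK(A)+\bK(B)$ for all $A,B\subseteq I.$ Theorems~\ref{thm:joint} and \ref{thm:lower} together give the following characterization.

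\begin{theorem}\label{thm:char}
Let $\bK$ be as in Section~\ref{sec:model} and submodular. The following statements are equivalent.
\begin{enumerate}[(a)]
\item For every problem with the setup cost $\bK$ and separable $h,$ and for every minimizer $S$ of $H,$ the function $\tu$ is $\bK$-convex on $O_S.$
\item The same is true for the function $H.$
\item There are a partition $P_1,\ldots,P_m$ of $I$ and positive numbers $K^1,\ldots,K^m$ such that $\bK(B)=\sum_{j:\,P_j\cap B\ne\emptyset}K^j$ for all $B\subseteq I.$
\end{enumerate}
\end{theorem}

\begin{proof}
Let (c) hold. Value iterations preserve the form of a sum of functions of the blocks $x_{P_j},$ so $v_\a$ is the sum of the value functions of $m$ problems with the joint setup costs $K^j.$ The same is true for $u_\a$ and, after passing to a subsequence, for $\tu$ and $H.$ A minimizer of $H$ minimizes each of its summands. Apply Theorem~\ref{thm:joint} to the blocks in which $x$ and $y$ differ, and add the inequalities. This proves (a) and (b).

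Let (a) or (b) hold. We may assume that $d\ge2.$ If $i$ and $j$ are twins and $i\in B,$ then submodularity and monotonicity give $\bK(B\cup\{j\})=\bK(B).$ In particular, if $i$ and $l$ are twins of $j,$ then $\bK(\{i,j,l\})=k_j,$ and so $i$ and $l$ are twins. Thus being twins is an equivalence relation. Let $P_1,\ldots,P_m$ be its classes, and let $K^j$ be the common value of $k_i$ on $P_j.$

Given $B\ne\emptyset,$ let $A\subseteq B$ contain one product from each class that meets $B.$ Then $\bK(B)=\bK(A).$ By Theorem~\ref{thm:lower}(iii), $\bK(A)\ge\sum_{i\in A}k_i-\e$ for every $\e>0.$ By subadditivity, $\bK(A)=\sum_{i\in A}k_i,$ and (c) follows.
\end{proof}

The problems in Theorem~\ref{thm:lower}(iii) have several optimal order-up-to points, which is why statements (a) and (b) refer to every minimizer. For the usual combination of a joint setup cost with positive product-specific ones, such ties are not needed.

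\begin{corollary}\label{cor:jump}
Let $d\ge2,$ $K>0,$ and $\bK(A)=K+\sum_{i\in A}K_i$ for $A\ne\emptyset.$ If all $K_i=0,$ then $\Lambda(\tu;x,S)\le K$ for every problem with separable $h,$ every minimizer $S$ of $H,$ and all $x\le S.$ If all $K_i>0,$ then there is a problem with linear costs and a unique minimizer $S$ such that $\Lambda(\tu;x,S)>\max\{dK,\bK(I)\}$ for some $x\le S.$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:joint}, and Theorem~\ref{thm:lower}(ii) with $\e<\min\{K,\sum_iK_i\}.$
\end{proof}

\section{Examples with two products}
\label{sec:examples}

In this section $d=2,$ $\a=1,$ the setup cost is a joint setup cost $K,$ and Assumption (\textbf{L}) holds. Let the functions $F_r$ be constructed from a function $f$ that differs from $g$ by a constant. By Lemma~\ref{lm:cycle}, there is a number $r$ such that, for every minimizer $S$ of $H,$
\begin{equation}\label{eq:ident}
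\sup F_r=F_r(S)=K,\qquad f(S)\le r,\qquad V_1+F_r\ \text{ is constant on }O_S,
\end{equation}
and
\begin{equation}\label{eq:Phi}
K+H(S)-H(x)=\Phi(x):=r-f(x)+\E[F_r(x-D)],\qquad x\in O_S.
\end{equation}
If $F_r(x)>0$ and $r'>r,$ then $F_{r'}(x)\ge F_r(x)+r'-r$ by \eqref{eq:rep}. Hence the equation $\sup F_r=K$ determines $r.$

The first example shows that without separability Theorem~\ref{thm:joint} fails for every constant.

\begin{example}\label{ex:nonsep}
Let $K=3,$ $D=(1,1),$ $M\ge2,$ and $h(x)=f(x+\one),$ where
\[
f(y):=M|y_1-y_2|+2M\,\mathrm{dist}(y_1,[0,2])+2M\,\mathrm{dist}(y_2,[0,2]).
\]
Then $g=f$ is convex and satisfies Assumption (\textbf{L}), and $F_1(x)=\max_{n\ge0}\sum_{t<n}[1-f(x-t\one)].$ Every term is at most $1,$ and it is positive only if $x_1-t\in(-1/4,9/4).$ Hence $F_1\le3.$ Equality means that the trajectory passes through $(2,2),$ $(1,1),$ $(0,0)$ with no negative term before, that is, $x=(2,2).$ By \eqref{eq:ident}, $r=1$ and $S=(2,2).$

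For $\lambda\in[0,1]$ we have $F_1(\lambda,0)=(1-M\lambda)^+.$ By \eqref{eq:ident} and \eqref{eq:Phi}, both $\tu(\lambda,0)$ and $H(1+\lambda,1)$ equal $-(1-M\lambda)^+$ plus an affine function of $\lambda.$ Taking $\lambda=1/M$ gives
\[
\Lambda(\tu;(0,0),(1,0))\ge M-1,\qquad\Lambda(H;(1,1),(2,1))\ge M-1.
\]
All these points lie in $O_S,$ and $M$ can be arbitrarily large while $K=3.$
\end{example}

The second example shows that the rays in Corollary~\ref{cor:ray} cannot be replaced with lines parallel to the axes, even if any fixed number of thresholds is allowed.

\begin{example}\label{ex:switch}
For each $n\ge2$ we construct a problem with linear costs and independent demands, and a half-line in $O_S$ parallel to the first axis, on which the set where \eqref{eq:ACOE} requires an order has at least $n$ connected components. Put
\[
\zeta:=\frac1{16n},\qquad\xi_1:=\frac12+\frac1{4n},\qquad\xi_{j+1}:=\xi_j+\frac1{2(n+j)},\quad j=1,\ldots,n-1.
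\]
Then $1/2<\xi_1-\zeta,$ $\xi_j<\xi_{j+1}-\zeta,$ and $\xi_n<1.$ Let $D_1$ be uniform on $\{\xi_1,\ldots,\xi_n\},$ let $D_2=\zeta,$ and let $h(x)=x_1^++17n^2x_1^-+|x_2|.$

Move the origin to $(\xi_n,\zeta).$ Then $g$ differs by a constant from $f(y)=\hat g(y_1)+|y_2|,$ where $\hat g(t)=t$ for $t\ge0$ and $\hat g(t)\ge|t|/\zeta$ for $t\le0.$ Choose $K:=\sup F_1,$ so that $r=1.$ We have $F_1(x)=0$ for $x_1\le-\zeta,$ and hence $F_1(x)=(1-f(x))^+$ for $x_1\le1/2.$ Extend $\Phi$ to $\X$ by the formula in \eqref{eq:Phi}. Then $F_1=\Phi^+,$ and
\[
\Phi(x)=1-f(x)+\E[(1-f(x-D))^+]\qquad\text{for }x_1\le1.
\]
Consider the affine functions
\[
\phi_j(t):=\frac12-t+\frac1n\sum_{l=1}^j\Big(\frac12-t+\xi_l\Big),\qquad j=0,\ldots,n,
\]
whose slopes are $-(1+j/n).$ By induction, $\phi_{j-1}(\xi_j)=-1/(4n)$ and $\phi_j(\xi_j)=1/(4n).$ Therefore, for $j=1,\ldots,n,$
\begin{equation}\label{eq:signs}
\Phi(\xi_j-\zeta,-\tfrac12)\le\phi_{j-1}(\xi_j)+2\zeta<0,\qquad
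\Phi(\xi_j,-\tfrac12)\ge\phi_j(\xi_j)-\zeta>0.
\end{equation}

It remains to locate $S.$ We have $K\ge\Phi(\xi_n,0)\ge\phi_n(\xi_n)+1-\zeta>1.$ If $x_1\le\xi_1-\zeta,$ then $\Phi(x)\le1.$ If $\xi_j-\zeta<x_1\le\xi_{j+1}-\zeta$ with $1\le j<n,$ then
\[
\Phi(x)\le\phi_j(x_1)+\frac12\Big(1+\frac jn\Big)\le\frac1{4n}+2\zeta+1-\frac1{2n}<1.
\]
Thus \eqref{eq:ident} implies $S_1>\xi_n-\zeta$ and $|S_2|\le1-S_1<1/2.$ The points of the line $x_2=-1/2$ with the first coordinates
\[
\xi_1-\zeta<\xi_1<\xi_2-\zeta<\dots<\xi_{n-1}<\xi_n-\zeta
\]
therefore belong to $O_S.$ By \eqref{eq:Phi} and \eqref{eq:signs}, every policy attaining the minimum in \eqref{eq:ACOE} orders at the $n$ points $\xi_j-\zeta$ and does not order at the $n-1$ points $\xi_j$ between them.
\end{example}

\begin{thebibliography}{99}
\small

\bibitem{AI} D.~R. Atkins and P.~O. Iyogun. Periodic versus ``can-order'' policies for coordinated multi-item inventory systems. \emph{Management Science}, 34:791--796, 1988.

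\bibitem{FZ} A. Federgruen and Y.-S. Zheng. The joint replenishment problem with general joint cost structures. \emph{Operations Research}, 40:384--403, 1992.

\bibitem{FKL} E.~A. Feinberg, P.~O. Kasyanov, and Y. Liang. Fatou's lemma in its classic form and Lebesgue's convergence theorems for varying measures with applications to MDPs. arXiv:1902.01525, 2019.

\bibitem{FKZ} E.~A. Feinberg, P.~O. Kasyanov, and N.~V. Zadoianchuk. Average cost Markov decision processes with weakly continuous transition probabilities. \emph{Mathematics of Operations Research}, 37:591--607, 2012.

\bibitem{FL} E.~A. Feinberg and Y. Liang. On the optimality equation for average cost Markov decision processes and its validity for inventory control. arXiv:1609.08252, 2016.

\bibitem{FLq} E.~A. Feinberg and Y. Liang. Stochastic setup-cost inventory model with backorders and quasiconvex cost functions. arXiv:1705.06814, 2017.

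\bibitem{GS} G. Gallego and S.~P. Sethi. $K$-convexity in $\R^n.$ \emph{Journal of Optimization Theory and Applications}, 127:71--88, 2005.

\bibitem{Johnson} E.~L. Johnson. Optimality and computation of $(\sigma,S)$ policies in the multi-item infinite horizon inventory problem. \emph{Management Science}, 13:475--491, 1967.

\bibitem{Kalin} D. Kalin. On the optimality of $(\sigma,S)$ policies. \emph{Mathematics of Operations Research}, 5:293--307, 1980.

\bibitem{LE} B. Liu and A.~O. Esogbue. \emph{Decision Criteria and Optimal Inventory Processes}. Kluwer, Boston, 1999.

\bibitem{PS} S.~C. Perera and S.~P. Sethi. A survey of stochastic inventory models with fixed costs: Optimality of $(s,S)$ and $(s,S)$-type policies---Discrete-time case. \emph{Production and Operations Management}, 32:131--153, 2023.

\bibitem{Res} S.~I. Resnick. \emph{Adventures in Stochastic Processes}. Birkh\"auser, Boston, 1992.

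\bibitem{Scarf} H. Scarf. The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences}, pages 196--202. Stanford University Press, 1960.

\bibitem{Veinott} A.~F. Veinott, Jr. On the optimality of $(s,S)$ inventory policies: New conditions and a new proof. \emph{SIAM Journal on Applied Mathematics}, 14:1067--1083, 1966.

\bibitem{Zheng} Y.-S. Zheng. A simple proof for optimality of $(s,S)$ policies in infinite-horizon inventory systems. \emph{Journal of Applied Probability}, 28:802--810, 1991.

\end{thebibliography}
\end{document}
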